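\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Greedy cuts of the smallest $k$-gon containing a convex disk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Take a $k$-gon of least area containing a convex disk, cut the largest possible triangle from each corner, and repeat. We ask for which disks all the resulting polygons again have least area. For $C^{3}$ disks, this property for a single $k$ characterises ellipses. For $C^{2}$ disks of positive curvature, a set of values of $k$ characterises ellipses exactly when its greatest common divisor is at most $2$. The property for all $k$ characterises ellipses among $C^{2}$ disks, but not among $C^{1}$ disks. The proofs use an exact identity for corner cutting and a regularity theorem for curves which carry two such sequences of polygons.
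\end{abstract}
\maketitle

\section{Introduction}
Polygons around a convex disk are usually produced in one of two ways.
\begin{itemize}
\item \textit{Optimisation}: Fix the number of sides and minimise the area. For many sides the minimum is governed by affine arc length \cite{toth, mcclure, ludwig}. The minimisers are periodic orbits of the outer billiard. Smooth ovals can be recognised as ellipses from the asymptotics of these minima \cite{tab}, or from a foliation of their exterior by invariant curves \cite{bialy}.
\item \textit{Corner cutting}: Start from a polygon and repeatedly remove its corners. This goes back to de Rham \cite{derham} and Chaikin \cite{chaikin}. Recent work concerns the smoothness \cite{hormann} and the area \cite{khor} of the limit.
\end{itemize}

Erdenebaatar and Ninjbat \cite{source} connect the two by the \emph{greedy cut}, which removes the largest admissible triangle at every vertex of a minimal polygon. They observe that it preserves minimality for a circle, and for the convex hull of two tangent unit disks when $k=4$. They ask about ellipses, and whether one successful cut guarantees the success of all later ones. We ask instead what success says about the disk.
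\begin{problem}
\label{main-pr}
For which convex disks does repeated greedy cutting of a minimal polygon produce only minimal polygons?
\end{problem}
Call $P^{0},P^{1},\dots$ an \emph{optimal $k$-chain} if each $P^{j}$ is a minimal $2^{j}k$-gon and $P^{j+1}$ is a greedy cut of $P^{j}$. Call a disk \emph{greedy} if every greedy cut of every minimal polygon is minimal. A greedy disk has an optimal $k$-chain for each $k\geq3$. The minimal polygons of a circle are regular, so affine invariance gives the following.
\begin{theorem}
\label{ellipse}
Every ellipse is greedy.
\end{theorem}
We determine how much of this property is needed for a converse.
\begin{itemize}
\item A $C^{3}$ disk with one optimal chain is an ellipse (Theorem \ref{one}).
\item For $C^{2}$ disks of positive curvature, optimal $k$-chains for all $k$ in a set $\mathcal K$ force an ellipse if and only if $\gcd\mathcal K\leq2$ (Theorem \ref{gcd}).
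\item Every greedy $C^{2}$ disk is an ellipse, and some greedy $C^{1}$ disks are not (Theorem \ref{all}).
\end{itemize}
The counterexamples in Theorem \ref{gcd} have Lipschitz curvature, so $C^{3}$ cannot be replaced by $C^{2,1}$ in Theorem \ref{one}. Theorem \ref{one} also shows that no finite number of successful cuts guarantees the rest, which answers the last question of \cite{source}. Unlike \cite{tab, bialy}, we assume nothing about the values of the minima or about invariant curves.

Two auxiliary results carry most of the argument. Proposition \ref{caps} shows that, under a mild regularity condition, neighbouring caps in an optimal chain are affine copies of each other. Proposition \ref{regular} shows that two independent chains supply this regularity. Open questions are collected in Section \ref{final}.

\section{Preliminaries}
A \emph{convex disk} $D$ is a compact convex plane set with interior points. It is $C^{r}$ if its boundary is a regular $C^{r}$ curve. The area of $X$ is $\|X\|$. A \emph{minimal $n$-gon} of $D$ has least area among the convex polygons which contain $D$ and have at most $n$ sides. We use the classical midpoint property; see \cite{day, source}.
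\begin{theorem}
\label{midpoint}
The midpoint of each side of a minimal $n$-gon of $D$ belongs to $\partial D$.
\end{theorem}

Let $D$ be $C^{1}$ and let every side of an $n$-gon $P\supset D$ touch $D$. The $n$ components of $P\setminus D$ are the \emph{caps}. A \emph{greedy cut} of $P$ removes from each cap a largest triangle cut off by a tangent of $D$. Since $D$ has no corners, the result has $2n$ sides, and every second one lies in a side of $P$. The caps are treated independently, which gives the following observation.
\begin{itemize}
\item[(G)] If a minimal $2n$-gon arises from $P$ by cutting one triangle from each cap, then it is a greedy cut of $P$, and all greedy cuts of $P$ are minimal.
\end{itemize}
For an optimal $k$-chain put $n_{j}=2^{j}k$ and $h_{j}=1/n_{j}$. On each line containing a side of some $P^{j}$, fix a point of $D$. The $n_{j}$ points belonging to the sides of $P^{j}$ are the \emph{knots of level $j$}. They are also knots of all higher levels. A knot of positive curvature is the only point of $D$ on its line, so it bisects the corresponding side at each of these levels.

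Let $D$ be $C^{2}$, with curvature $\kappa\geq0$. The \emph{affine length} $\sigma(I)$ of an arc $I$ is the integral of $\kappa^{1/3}$ with respect to arc length. It is invariant under \emph{unimodular maps}, i.e.\ affine maps of determinant $1$. Unless stated otherwise we scale so that $\sigma(\partial D)=1$, and the affine length parameter $s$ runs over $\mathbb T=\mathbb R/\mathbb Z$. A \emph{curved arc} is a component of $\{\kappa>0\}$, possibly the whole boundary. We write it as $\gamma(s)$ and identify it with its set of parameters.

If the tangent turns by less than $\pi$ along $I$, let $L(I)$ be the area between $I$ and its two end tangents, and $T(I)$ the area of the triangle formed by these tangents and the chord. The next facts are in \cite{blaschke}.
\begin{theorem}
\label{affine}
\emph{(a)} $T(I)\geq\sigma(I)^{3}/8$, with equality for parabolic arcs.

\emph{(b)} A smooth arc of positive curvature on which the affine curvature $\det(\gamma'',\gamma''')$ is constant lies on a conic.
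\end{theorem}

Near a point of positive curvature, a unimodular map makes $\partial D$ a graph $y(x)$ with $y''>0$, and with $y''=1$ at that point. We call this a \emph{chart}. Regard $u=\frac13\log y''$ as a continuous function of $s$ and put $p=dy/dx$. Then
\[a:=\frac{dp}{ds}=e^{2u},\qquad b:=\frac{dx}{ds}=e^{-u}.\]
The end tangents of an arc meet at the abscissa $\int x\,dp/\int dp$. So the horizontal distance from $\gamma(s)$ to the intersection of the tangents at $s$ and $s\pm h$ is
\[\ell_{\pm}(s,h)=\frac{\int_{0}^{h}a(s\pm t)\int_{0}^{t}b(s\pm t')\,dt'\,dt}{\int_{0}^{h}a(s\pm t)\,dt}.\tag{1}\]
If $I=[s,s+h]$ and the oscillation $\omega=\osc_{I}u$ is at most $1$, then
\[\ell_{+}(s,h)=\frac h2\,b(s)\bigl(1+O(\omega)\bigr),\qquad T(I)=\frac{h^{3}}{8}\bigl(1+O(\omega^{2})\bigr).\tag{2}\]
The first estimate follows from (1). For the second, $T(I)=\frac12\ell\ell'\int_{I}a$, where $\ell=\ell_{+}(s,h)$ and $\ell'=\ell_{-}(s+h,h)$. Adding a constant to $u$ does not change this product, so assume $\int_{I}u=0$. Then $\int_{I}a$ and $\ell+\ell'=\int_{I}b$ are both $h(1+O(\omega^{2}))$, while $\ell-\ell'=O(h\omega)$. This gives (2).

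Finally, call a $C^{2}$ disk \emph{tame} if each point of positive curvature has, in some chart, a neighbourhood $V$ with
\[\mathcal E(V):=\iint_{V\times V}\frac{|u(s)-u(t)|^{2}}{|s-t|^{5/2}}\,ds\,dt<\infty.\]
Every $C^{3}$ disk is tame. The embedding $H^{3/4}\subset C^{1/4}$ (Theorem 8.2 in \cite{sobolev}), rescaled to an interval $I$, reads
\[(\osc_{I}u)^{2}\leq c\,|I|^{1/2}\,\mathcal E(I)\tag{3}\]
with an absolute constant $c$.

\section{The main results}
We begin with four propositions.
\begin{proposition}
\label{equal}
In an optimal chain of a $C^{2}$ disk, the knots of each level divide the boundary into arcs of equal affine length. Thus the knots of level $j$ have parameters $s_{0}+h_{j}\mathbb Z$.
\end{proposition}
\begin{proof}
Write a short arc $I$ of Euclidean length $\lambda$ as a graph $y(x)$, $0\leq x\leq\lambda'$, over one of its end tangents. If $t_{0},t_{1}$ are the end tangents, then $L(I)=\int\min(y-t_{0},y-t_{1})\,dx$. By Taylor's formula this is monotone in $y''$, and it equals $y''\lambda'^{3}/24$ when $y''$ is constant. As $\kappa$ is uniformly continuous,
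\[(24L(I))^{1/3}=\sigma(I)+o(\lambda)\quad\text{uniformly as }\lambda\to0.\tag{4}\]
Let $\Delta_{n}$ be the total cap area of a minimal $n$-gon. Divide $\partial D$ into $n$ arcs of equal measure $\sigma+\delta\cdot\text{length}$ and draw the tangents at their ends. Using (4), and letting first $n\to\infty$ and then $\delta\to0$, we get
\[\limsup_{n\to\infty}24n^{2}\Delta_{n}\leq1.\tag{5}\]

Let $A$ be an arc between consecutive knots of level $j$. Level $j+l$ divides it into $2^{l}$ arcs $I$. Fix $\eta>0$. The greatest length of those $I$ which meet $\{\kappa\geq\eta\}$ tends to $0$ as $l\to\infty$. Otherwise some of them would contain a subarc of fixed length with $\kappa\geq\eta/2$, contrary to $\Delta_{n}\to0$. Applying (4) to these arcs and letting $\eta\to0$ gives $\liminf_{l}\sum_{I}(24L(I))^{1/3}\geq\sigma(A)$. By H\"older's inequality,
\[\liminf_{l\to\infty}\ 4^{l}\sum_{I\subset A}24L(I)\geq\sigma(A)^{3}.\]
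Summing over $A$ and using (5), we get $\sum_{A}\sigma(A)^{3}\leq n_{j}^{-2}$. Since $\sum_{A}\sigma(A)=1$, strict convexity forces $\sigma(A)=1/n_{j}$ for every $A$.
\end{proof}
\noindent{\em Remarks}: The asymptotic estimates above are the classical ones of \cite{toth, mcclure}. In a chain they yield an exact statement because every cap keeps its share of the sides.

\begin{proposition}
\label{caps}
Let $D$ be tame. Let $s-h,s,s+h$ be consecutive knots of level $j$ of an optimal chain, with $[s-h,s+h]$ inside a curved arc. Then some unimodular map sends $\gamma(t)$ to $\gamma(t+h)$ for all $t\in[s-h,s]$.
\end{proposition}
\begin{proof}
Let $l\geq j$ and let $t\in[s-h,s+h]$ be a knot of level $l$. It bisects a side of $P^{l}$ and a side of $P^{l+1}$. So the cut removes the same fraction $r_{l}(t)\in(0,1)$ from both halves of the former side. For $t\neq s\pm h$ put
\[J_{l}(t)=\log\frac{T([t,t+h_{l}])}{T([t-h_{l},t])}.\]
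Write $r_{-},r,r_{+}$ for the fractions at $t-h_{l},t,t+h_{l}$. The new knot in $[t,t+h_{l}]$ is the midpoint of the cutting segment. Comparing bases and heights, we see that the triangle of area $T=T([t,t+h_{l}])$ is replaced by triangles of areas $\frac12(1-r)r_{+}T$ and $\frac12r(1-r_{+})T$, in this order. With $\Lambda(r)=\log\frac{r}{1-r}$ and $t_{\pm}=t\pm h_{l+1}$, this gives
\begin{gather*}
J_{l+1}(t_{-})=\Lambda(r_{-})-\Lambda(r),\qquad J_{l+1}(t_{+})=\Lambda(r)-\Lambda(r_{+}),\tag{6}\\
J_{l+1}(t)=J_{l}(t)+\log r_{+}-\log r_{-}.
\end{gather*}
Since $d\log r=(1-r)\,d\Lambda$, the mean value theorem yields
\[J_{l}(t)=J_{l+1}(t)+\theta_{-}J_{l+1}(t_{-})+\theta_{+}J_{l+1}(t_{+}),\tag{7}\]
where $\theta_{\pm}$ lies between $1-r$ and $1-r_{\pm}$.

Cover $[s-h,s+h]$ by finitely many charts with $\mathcal E<\infty$. For large $l$, (2) and (3) give
\[1-r_{l}(t)=\frac{\ell_{+}(t,h_{l+1})}{\ell_{+}(t,h_{l})}=\frac12+O(h_{l}^{1/4}).\]
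Let $\Sigma_{l}$ be the sum of $|J_{l}(t)|$ over the knots of level $l$ in $(s-h,s+h)$. Each new knot occurs in at most two of the equations (7), so
\[\Sigma_{l}\leq\bigl(1+O(h_{l}^{1/4})\bigr)\Sigma_{l+1}.\]
The product of these factors converges. On the other hand, (2) and (3) give $\Sigma_{l}=O(\sum_{I}(\osc_{I}u)^{2})=O(h_{l}^{1/2})$, where $I$ runs over the intervals of level $l$ in $[s-h,s+h]$. Hence $\Sigma_{l}=0$ for all $l\geq j$.

In particular the triangles of $[s-h,s]$ and $[s,s+h]$ have equal areas. Take the unimodular map between them which sends $\gamma(s-h),\gamma(s)$ to $\gamma(s),\gamma(s+h)$. By (6), $r_{l}(t)$ does not depend on $t$. The two triangles are therefore subdivided by the same affine rule at every level, and the map sends $\gamma(t)$ to $\gamma(t+h)$ at every knot of $[s-h,s]$. The knots are dense by Proposition \ref{equal}.
\end{proof}

For $s,t$ in a curved arc $U$, write $s\sim t$ if some unimodular map sends $\gamma(s+\tau)$ to $\gamma(t+\tau)$ for all small $|\tau|$. This is an equivalence relation. For a tame disk, Proposition \ref{caps} shows that
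\[s\sim s+h_{j}\quad\text{if $s$ is not a knot of level $j$ and }[s-2h_{j},s+2h_{j}]\subset U.\tag{8}\]
The inclusion is automatic when $U=\mathbb T$.

\begin{proposition}
\label{conic}
Let $V$ be an open interval in a curved arc. Suppose that, for all large $l$, we have $s\sim s+h_{l}$ whenever both points lie in $V$. Then $\gamma(V)$ lies on a conic.
\end{proposition}
\begin{proof}
The map realising $s\sim s+h_{l}$ is unique, because no subarc is straight. It is thus locally constant in $s$, hence constant. So the continuous function $\det(\gamma'(s),\gamma'(t))$ on $V\times V$ is unchanged when both variables are shifted by $h_{l}$. As $h_{l}\to0$, it has the form $Y(t-s)$.

For $\varphi\in C_{c}^{\infty}(V)$, the function $\det(\int\varphi\gamma',\gamma'(t))=(\varphi*Y)(t)$ is smooth. Two choices of $\varphi$ with independent vectors $\int\varphi\gamma'$ show that $\gamma$ is smooth. Now $\det(\gamma'',\gamma''')=-Y'''(0)$, and Theorem \ref{affine} (b) applies.
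\end{proof}

\begin{proposition}
\label{regular}
Suppose a $C^{2}$ disk has an optimal $k$-chain and an optimal $k'$-chain, where $k/k'$ is not an integer power of $2$. Then it is tame.
\end{proposition}
\begin{proof}
To first order, the midpoint property says that the piecewise linear projections of $u$ have no jumps. We use this to bound high Fourier coefficients by lower ones. One chain misses the frequencies near its numbers $n_{j}$, and the other chain covers them.

Let $0<\varepsilon<1$ be a constant, to be chosen in terms of $k,k'$. Around a point of positive curvature take a chart and an open interval $V$ on which $|u|\leq\varepsilon$. Let $\zeta:\mathbb T\to[0,1]$ be smooth, supported in $V$ and equal to $1$ near the point. Put
\[u_{1}=a-1-2u,\qquad u_{2}=b-1+u,\qquad v=\zeta u,\qquad v_{i}=\zeta u_{i}.\]
For $M\geq1$ and $f\in L^{2}(\mathbb T)$ define
\[W(m)=\min(|m|,M)^{3/2},\qquad[f]^{2}=\sum_{m\in\mathbb Z}W(m)|\hat f(m)|^{2}<\infty.\]
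Below, $c$ and the constants implied by $O$, $\lesssim$, $\asymp$ depend only on $k,k'$. Constants called $R$ may also depend on $\zeta$, but not on $M$.

We have $\int_{0}^{1}\sin^{2}(\pi mt)\min(t^{-1},M)^{5/2}dt\asymp W(m)$, the lower bound coming from $t\leq1/\min(|m|,M)$. By Parseval's identity,
\[[f]^{2}\asymp\int_{0}^{1}\|f(\cdot+t)-f\|_{2}^{2}\,\min(t^{-1},M)^{5/2}\,dt.\tag{9}\]
So it suffices to bound $[v]$ independently of $M$. As functions of $u\in[-\varepsilon,\varepsilon]$, both $u_{i}$ have derivative $O(\varepsilon)$. Hence $|v_{i}(s)-v_{i}(t)|\leq c\varepsilon|v(s)-v(t)|+R|s-t|$, and (9) gives
\[[v_{i}]\leq c\varepsilon[v]+R.\tag{10}\]
Steps 1--3 apply to either chain.

\smallskip\noindent{\bf Step 1: the midpoint property.}
Let $\Pi_{j}$ be the orthogonal projection of $L^{2}(\mathbb T)$ onto the functions, not necessarily continuous, which are linear between consecutive knots of level $j$. At such a knot $s$, with $h=h_{j}$, the one-sided limits are
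\[\Pi_{j}f(s\pm)=\int_{0}^{1}(4-6\tau)f(s\pm\tau h)\,d\tau.\]
Let $\bar f$ be the mean of $f$ on $[s-h,s+h]$, and put
\[\beta f=\beta_{j,s}f=\max_{|\tau|\leq1}\Bigl|\int_{0}^{\tau}\bigl(f(s+th)-\bar f\bigr)dt\Bigr|.\]
Integration by parts shows that the integral of $f(s\pm\tau h)-\bar f$ over $[0,1]$ against a fixed linear weight is $O(\beta f)$.

Suppose $[s-h,s+h]\subset V$. Let $A(\tau)=\int_{0}^{\tau}(a(s+th)/\bar a-1)\,dt$ and define $B$ from $b$ in the same way. Then $|A|\lesssim\beta a$, $|B|\lesssim\beta b$ and $|A'|,|B'|\lesssim\varepsilon$. By (1),
\begin{align*}
\frac{\ell_{+}(s,h)}{h\bar b}&=\frac{\int_{0}^{1}(\tau+B)(1+A')\,d\tau}{1+A(1)}\\
&=\frac12+\int_{0}^{1}\bigl((1-\tau)B'+(\tau-\tfrac12)A'\bigr)d\tau+O(\varepsilon\beta a+\varepsilon\beta b)\\
&=\frac12+\int_{0}^{1}(3\tau-2)\bigl(u(s+\tau h)-\bar u\bigr)d\tau+O(\varepsilon\beta u+\beta u_{1}+\beta u_{2}).
\end{align*}
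The last line uses $\bar a,\bar b=1+O(\varepsilon)$. The same formula holds for $\ell_{-}$ with $u(s-\tau h)$, and $\ell_{+}=\ell_{-}$ by Theorem \ref{midpoint} and Proposition \ref{equal}. Subtract the two formulas and multiply by $\zeta(s)$. Since $|\zeta-\zeta(s)|\leq Rh$ on the interval, we get
\[|\Pi_{j}v(s+)-\Pi_{j}v(s-)|\leq c(\varepsilon\beta v+\beta v_{1}+\beta v_{2})+Rh.\tag{11}\]
If $[s-h,s+h]\not\subset V$, then $|v|\leq Rh$ there, so (11) holds at every knot.

\smallskip\noindent{\bf Step 2: summing the jumps.}
Consider the seminorm $N_{j}(f)=(h\sum_{s}(\beta_{j,s}f)^{2})^{1/2}\lesssim\|f\|_{2}$, where $s$ runs over the knots of level $j$. Split a real $f$ into the part $f_{0}$ with frequencies $|m|\leq n_{j}$ and the parts $f_{q}$, $q\geq1$, with $2^{q-1}n_{j}<|m|\leq2^{q}n_{j}$. From $\beta f_{0}\leq\int_{s-h}^{s+h}|f_{0}'|$ we get $N_{j}(f_{0})\lesssim h\|f_{0}'\|_{2}$.

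The primitive $F$ of $f_{q}$ with mean zero satisfies $\|F\|_{2}\lesssim2^{-q}h\|f_{q}\|_{2}$. On $[s-h,s+h]$ we have
\[h^{2}(\beta f_{q})^{2}\lesssim\max F^{2}\leq\frac1{2h}\int F^{2}+2\int|Ff_{q}|.\]
Hence $N_{j}(f_{q})\lesssim2^{-q/2}\|f_{q}\|_{2}$. By the triangle and Cauchy--Schwarz inequalities,
\[N_{j}(f)^{2}\lesssim\sum_{m\neq0}\min\bigl((|m|/n_{j})^{2},(n_{j}/|m|)^{1/2}\bigr)|\hat f(m)|^{2}.\]
As $W(n_{j})\leq\max(1,n_{j}/|m|)^{3/2}W(m)$, summing two geometric series gives $\sum_{j}W(n_{j})N_{j}(f)^{2}\lesssim[f]^{2}$. Let $e_{j}$ be the root mean square of the $n_{j}$ jumps of $\Pi_{j}v$. From (10) and (11) we obtain
\[\sum_{j}W(n_{j})e_{j}^{2}\leq c\varepsilon^{2}[v]^{2}+R.\tag{12}\]

\smallskip\noindent{\bf Step 3: comparison with a broken line.}
Averaging the one-sided limits of $\Pi_{j}v$ at the knots gives a continuous piecewise linear function $w_{j}$ with $\|\Pi_{j}v-w_{j}\|_{2}\lesssim e_{j}$. Put $g_{l}=\Pi_{l+1}v-\Pi_{l}v$, so that $v=\Pi_{j}v+\sum_{l\geq j}g_{l}$ in $L^{2}$.

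On an interval of level $l$, rescaled to $[-1,1]$, the function $g_{l}$ is linear on each half and orthogonal to all linear functions. Thus it has the form
\[\alpha\,(2|\tau|-1)+\alpha'\,(3\tau-2\sgn\tau).\]
Its jump at the centre is $-4\alpha'$, and its end values are $\alpha\pm\alpha'$. All jumps of $g_{l}$ come from those of $\Pi_{l+1}v$ and $\Pi_{l}v$. So the numbers $\alpha'$, and the differences of consecutive numbers $\alpha$, have root mean square $O(e_{l}+e_{l+1})$. Therefore $\|g_{l}(\cdot+h_{l})-g_{l}\|_{2}\lesssim e_{l}+e_{l+1}$, and $G_{l}=g_{l}(\cdot+h_{j})-g_{l}$ satisfies
\[\|G_{l}\|_{2}\lesssim2^{l-j}(e_{l}+e_{l+1}).\]
Moreover $\Pi_{l}G_{l}=0$. For a trigonometric polynomial $\varphi$ of degree at most $2n_{j}$ it follows that
\[|\langle G_{l},\varphi\rangle|\leq\|G_{l}\|_{2}\|\varphi-\Pi_{l}\varphi\|_{2}\lesssim h_{l}^{2}\|G_{l}\|_{2}\|\varphi''\|_{2}\lesssim2^{j-l}(e_{l}+e_{l+1})\|\varphi\|_{2}.\]
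Summing over $l$ bounds the low frequencies of $(v-w_{j})(\cdot+h_{j})-(v-w_{j})$:
\[\sum_{|m|\leq2n_{j}}\sin^{2}\frac{\pi m}{n_{j}}\,|\hat v(m)-\hat w_{j}(m)|^{2}\lesssim\Bigl(\sum_{l\geq j}2^{j-l}e_{l}\Bigr)^{2}\lesssim\sum_{l\geq j}2^{j-l}e_{l}^{2}.\tag{13}\]
Also, $w_{j}''$ is a sum of point masses on $s_{0}+h_{j}\mathbb Z$. Hence $m^{2}|\hat w_{j}(m)|$ has period $n_{j}$ in $m$.

\smallskip\noindent{\bf Step 4: using both chains.}
For either chain, the intervals $[2n_{j}/3,4n_{j}/3]$ cover all $m\geq\max(k,k')$. The ratios $2^{j}k/(2^{j'}k')$ stay away from $1$. So there is $\eta=\eta(k,k')>0$ such that to each such $m$ we can assign a chain and a level $j$ with
\[\eta n_{j}\leq\mu\leq n_{j}/3,\qquad\text{where }\mu=\mu(m)=|m-n_{j}|.\]
As $w_{j}$ is real, $|\hat w_{j}(m)|=(\mu/m)^{2}|\hat w_{j}(\mu)|$. Since $W(m)\leq(m/\mu)^{3/2}W(\mu)$, we get
\[W(m)^{1/2}|\hat v(m)|\leq(\mu/m)^{5/4}\,W(\mu)^{1/2}|\hat v(\mu)|+W(m)^{1/2}\rho(m),\tag{14}\]
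where $\rho(m)=|\hat v(m)-\hat w_{j}(m)|+|\hat v(\mu)-\hat w_{j}(\mu)|$. At $m$ and $\mu$ the sine in (13) has modulus at least $2\eta$. Also $W(m)\lesssim W(n_{j})\leq W(n_{l})$ for $l\geq j$. So (12) and (13), for both chains, give
\[\sum_{m}W(m)\rho(m)^{2}\leq c\varepsilon^{2}[v]^{2}+R.\]

Fix $\mu$ and one chain. The numbers $n_{j}\geq3\mu$ are at least $3\mu,6\mu,12\mu,\dots$ in turn. The possible $m=n_{j}\pm\mu$ are therefore at least $2\mu,4\mu,5\mu,7\mu,11\mu,13\mu,\dots$ in turn. Counting both chains,
\[\sum_{m:\ \mu(m)=\mu}(\mu/m)^{5/2}\leq2\sum_{q\geq2}q^{-5/2}<0.7.\]
Take $\ell^{2}$ norms in (14). Negative frequencies follow by symmetry, and those with $|m|<\max(k,k')$ contribute a bounded amount. We obtain
\[[v]\leq\sqrt{0.7}\,[v]+c\varepsilon[v]+R.\]
Choosing $\varepsilon$ with $c\varepsilon<0.1$ bounds $[v]$ independently of $M$.
\end{proof}
\noindent{\em Remarks}: The two functions of $\tau$ in Step 3 are Alpert's piecewise linear multiwavelets \cite{alpert}. Localising and absorbing a small nonlinear term is a standard device of elliptic regularity theory.

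We now turn to Problem \ref{main-pr}.
\begin{theorem}
\label{one}
A $C^{3}$ convex disk which has an optimal $k$-chain for some $k\geq3$ is an ellipse.
\end{theorem}
\begin{proof}
The disk is tame. On a curved arc $U$ we have $\gamma'=b\cdot(1,p)$ in any chart, so $\gamma$ is $C^{2}$ and $\det(\gamma',\gamma'')=ab^{2}=1$. Let $V$ be an open interval with closure in $U$, let $l$ be large and let $s\in V$. If $s$ is not a knot of level $l$, then $s\sim s+h_{l}$ by (8). If it is, Proposition \ref{caps} gives one unimodular map on each side of $s$. Both send the point $\gamma(s)$ and the basis $\gamma'(s),\gamma''(s)$ to the corresponding point and basis at $s+h_{l}$. They therefore coincide, and again $s\sim s+h_{l}$.

By Proposition \ref{conic}, $\gamma(U)$ lies on a conic, which is non-degenerate. The curvature of a bounded arc of such a conic stays away from $0$. Hence the curved arc is both open and closed in $\partial D$, and $\partial D$ is an ellipse.
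\end{proof}
\noindent{\em Remarks}: Fix $k$ and $m$, and let $P^{0},\dots,P^{m}$ begin an optimal $k$-chain of the unit circle. Add to the support function of the circle a small smooth non-negative bump, supported strictly between two consecutive normals of $P^{m}$. The new disk is $C^{\infty}$, has positive curvature, and lies between the circle and $P^{m}$. So $P^{0},\dots,P^{m}$ are still minimal, and by (G) they are successive greedy cuts. The disk is not an ellipse, so some later cut is not minimal. This gives a negative answer to the last question in \cite{source}.

\begin{theorem}
\label{gcd}
Let $\mathcal K$ be a non-empty set of integers $k\geq3$ and let $d=\gcd\mathcal K$.
\begin{itemize}
\item[(a)] If $d\leq2$, every $C^{2}$ convex disk of positive curvature with an optimal $k$-chain for each $k\in\mathcal K$ is an ellipse.
\item[(b)] If $d\geq3$, there is a $C^{2}$ convex disk with positive Lipschitz curvature which has an optimal $k$-chain for each $k\in\mathcal K$ and is not an ellipse.
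\end{itemize}
\end{theorem}
\begin{proof}
Call a point of a curved arc \emph{singular} if no neighbourhood of it lies on a conic. The relation $\sim$ preserves this property. The following claim holds for every $C^{2}$ disk.

\smallskip\noindent{\bf Claim:} Suppose there are optimal $k$- and $k'$-chains, and some odd prime divides $k'$ but not $k$. Let $z$ be a singular point of a curved arc $U\supset[z-2/k',z+2/k']$. Then $z$ is a knot of level $0$ of the $k'$-chain.

\smallskip
Suppose not. The disk is tame by Proposition \ref{regular}. By (8), $s\sim s+1/k'$ for all $s$ in a small interval $V$ around $z$. Let $l$ be large, $h_{l}=1/(2^{l}k)$, and $s,s+h_{l}\in V$. If $s$ is not a knot of level $l$ of the $k$-chain, then $s\sim s+h_{l}$. If it is, then $s+1/k'$ is not, because $k'$ does not divide $2^{l}k$. In that case
\[s\ \sim\ s+\frac1{k'}\ \sim\ s+\frac1{k'}+h_{l}\ \sim\ s+h_{l}.\]
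By Proposition \ref{conic}, $\gamma(V)$ lies on a conic. This contradiction proves the claim.

For (a), choose $k'\in\mathcal K$ not divisible by $4$. It has an odd prime factor, and some $k\in\mathcal K$ is not divisible by that prime. Here $U=\mathbb T$, so by the claim the singular set $Z$ lies in a coset of $\frac1{k'}\mathbb Z$. In particular it is finite. Each $z\in Z$ is a knot of every one of the chains, since otherwise (8) would put $z+h_{l}$ in $Z$ for all $l$.

Let $z,z'\in Z$. The order of $z-z'$ in $\mathbb T$ divides $k'$, and its odd part divides every member of $\mathcal K$. So the order is $1$ or $2$, and $|Z|\leq2$. If $|Z|=2$, the boundary consists of arcs of two distinct conics which have the same tangent and curvature at both ends. These conics meet with total multiplicity at least $6$, contrary to B\'ezout's theorem. Thus $|Z|\leq1$, the boundary lies on one conic, and the disk is an ellipse.

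For (b) we drop the normalisation $\sigma(\partial D)=1$. Let $E_{i}$, $i\in\mathbb Z/d\mathbb Z$, be the side vectors of a regular $d$-gon, scaled so that $\det(E_{i},E_{i+1})=1$. Define a closed convex curve by
\[\gamma'(i+\tau)=(1-\tau)E_{i}+\tau E_{i+1},\qquad0\leq\tau\leq1.\]
It consists of $d$ parabolic arcs, on which $\det(\gamma',\gamma'')=1$. So the parameter is affine length, and the curvature $|\gamma'|^{-3}$ is positive and Lipschitz on the whole curve.

Let the tangent turn by less than $\pi$ along $I$, and let $s\in I$. The function $Y(t)=\det(\gamma'(s),\gamma'(t))$, for $t\in I$ and $t\geq s$, is non-negative and piecewise linear. It starts from $0$ with slope $1$. Since $E_{i-1}+E_{i+1}=2\cos(2\pi/d)E_{i}$, its slope changes at an integer $i$ by $-(2-2\cos\frac{2\pi}{d})Y(i)\leq0$. Hence $Y(t)\leq t-s$, and the area between $I$ and its chord is
\[\frac12\iint_{s<t}\det(\gamma'(s),\gamma'(t))\,ds\,dt\leq\frac{\sigma(I)^{3}}{12}.\]
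By Theorem \ref{affine} (a), $L(I)\geq\sigma(I)^{3}/24$, with equality if $I$ lies in one of the parabolic arcs.

By convexity, every circumscribed polygon with at most $n$ sides has total cap area at least $d^{3}/(24n^{2})$. If $d$ divides $n$, the polygon $P_{n}$ tangent at the parameters $\frac dn\mathbb Z$ attains this bound. By (G), $P_{k},P_{2k},P_{4k},\dots$ is an optimal chain for every multiple $k$ of $d$.
\end{proof}
\noindent{\em Remarks}: The curve in (b) is the limit of Chaikin's algorithm for a regular polygon, and the continuity of its curvature is known \cite{kafer}. Chaikin's step also appears in a different extremal problem, on triangles spanned by the vertices of a polygon \cite{trela}.

Our last theorem concerns disks for which greedy cutting always succeeds.
\begin{theorem}
\label{all}
\emph{(a)} A $C^{2}$ convex disk is greedy if and only if it is an ellipse.

\emph{(b)} There is a greedy $C^{1}$ convex disk which is not an ellipse.
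\end{theorem}
\begin{proof}
For (a), let $U$ be a curved arc of a greedy $C^{2}$ disk and let $z,z'\in U$ be singular. The claim above, with $k=4$, gives $z-z'\in\frac1{k'}\mathbb Z$ for every large odd $k'$. Hence $z=z'$. So $\gamma(U)$ lies on at most two non-degenerate conics, and its curvature stays away from $0$. It is therefore the whole boundary, and Theorem \ref{gcd} (a) applies. The converse is Theorem \ref{ellipse}.

For (b), given a convex $n$-gon $Q$, let $Q(\varepsilon)$ be the convex hull of the $2n$ points on its sides at distance $\varepsilon$ from a vertex. We first show that $Q$ is the only minimal $n$-gon of $Q(\varepsilon)$ when $\varepsilon$ is small. Let $P_{\varepsilon}$ be any minimal $n$-gon of $Q(\varepsilon)$. Since $Q(\varepsilon)\subset P_{\varepsilon}$ and $\|P_{\varepsilon}\|\leq\|Q\|$, we have $P_{\varepsilon}\to Q$ as $\varepsilon\to0$. As $P_{\varepsilon}$ has at most $n$ vertices, they converge to the $n$ vertices of $Q$. So the midpoints of its sides converge to those of $Q$, near which $\partial Q(\varepsilon)$ coincides with $\partial Q$. By Theorem \ref{midpoint}, each side of $P_{\varepsilon}$ eventually supports $Q(\varepsilon)$ at an interior point of an edge lying in $\partial Q$. Then $P_{\varepsilon}=Q$.

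Next we construct convex $n$-gons $Q_{n}$, with vertices labelled $n,\dots,2n-1$, and polygons $F_{n}\subset Q_{n}$. Let $Q_{3}$ be a triangle and $F_{2}=\emptyset$. Suppose that $F_{n-1}\subset Q_{n}$ contains no vertex of $Q_{n}$. Put $F_{n}=Q_{n}(\varepsilon)$, with $\varepsilon$ so small that $F_{n-1}\subset F_{n}$ and $Q_{n}$ is the only minimal $n$-gon of $F_{n}$. At vertex $n$ cut off a small closed triangle disjoint from $F_{n}$, by a line perpendicular to the bisector. Label the two new vertices $2n$ and $2n+1$. This is $Q_{n+1}$, and $F_{n}$ contains none of its vertices.

Let $D=\bigcap_{n}Q_{n}$. Since $F_{n}\subset D\subset Q_{n}$, the only minimal $n$-gon of $D$ is $Q_{n}$, and each of its sides meets $D$ in a segment of positive length. In particular $D$ is not an ellipse.

In passing from $Q_{n}$ to $Q_{2n}$ we cut each vertex of $Q_{n}$ exactly once and no other vertex. This halves all exterior angles. So the normals of the segments in $\partial D$ are dense in the circle. At a corner, an open arc of normals would support $D$ at that single point. Hence $D$ has no corners and is $C^{1}$. By (G) every greedy cut of $Q_{n}$ is minimal, so $D$ is greedy.
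\end{proof}
\noindent{\em Remarks}: Cutting the oldest vertex first is the order in which the sequence of de Bruijn and Erd\H{o}s \cite{debruijn} subdivides a circle.

\section{Final discussions}
\label{final}
Theorem \ref{all} identifies the greedy disks of class $C^{2}$, but it does not describe all those of class $C^{1}$. Our example depends on having segments in a dense set of directions, since the midpoint property is then stable under small cuts. We do not know whether a strictly convex greedy disk must be an ellipse. The curvature of any convex curve exists almost everywhere, so its affine length is always defined, and we expect the following.
\begin{conjecture}
A greedy disk whose boundary has positive affine length is an ellipse.
\end{conjecture}
The main obstacle is that Proposition \ref{regular} starts from an interval on which the curvature is nearly constant.

Two further questions remain. Can the assumption of positive curvature be dropped from Theorem \ref{gcd} (a)? And do our theorems hold for inscribed polygons of largest area, where the greedy step is the insertion of a largest triangle in every segment, as in Archimedes' method of exhaustion?

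\end{document}
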